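\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The American Put as the Fixed Point of a Contraction]{Pricing the American Put for Sectorial L\'evy Models by Iterating a Convolution and an Absolute Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We obtain the price of the finite horizon American put from the fixed point of an explicit contraction. One application of the contraction consists of a convolution in space and time and an absolute value; no free boundary problem is solved. The result holds for a positive interest rate in every exponential L\'evy model that satisfies the sector condition. This includes all models with a Brownian component, whatever their jumps, the normal inverse Gaussian model, and the CGMY model with $Y\geq1$. The contraction factor is bounded in terms of the sector constant, without reference to the jump intensity. With a Brownian component it is at most $0.96$, in a weighted norm that depends on the model. The iterates yield an increasing sequence that converges to the price uniformly and exponentially fast. For monotone implicit difference schemes with a diffusion part on an unbounded grid, the same iteration solves all time steps at once, at a rate independent of the mesh.
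\end{abstract}

\maketitle

\section{Introduction}

Exponential L\'evy models are a standard way of giving stock returns heavy tails and skewness (see \cite{CT}). They range from the jump diffusions of Merton and Kou to the normal inverse Gaussian (NIG) and CGMY models, which have infinitely many jumps in every time interval and no Brownian motion. In all of them a European price is a convolution of the pay-off. We show that, under the sector condition \eqref{eq:sector}, $O(\log(1/\varepsilon))$ convolutions give the finite horizon American put with uniform error $\varepsilon$.

Our starting point is the work of Bayraktar and Xing \cite{BX}, which builds on \cite{B}. They ask for an iteration that converges to the price monotonically, uniformly and exponentially fast, and that needs only tools available for models without jumps. For jump diffusions they construct one, whose $n$-th term solves an optimal stopping problem for geometric Brownian motion. That term is the price of a put which expires no later than the $n$-th jump. The number of iterations therefore grows in proportion to the jump intensity (Remark~\ref{rem:lambda}), and for infinite activity the sequence is not defined.

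The iteration in this paper is
\[
 y_{n+1}=\bigl|p_0-q_0+\cK y_n\bigr|-p_0-q_0 .
\]
Here $p_0$ and $q_0$ are obtained by linear filtering from European prices and from an indicator function, and $\cK$ is a convolution operator (a Fourier multiplier) in log-price and time. We prove that $\cK$ has norm less than one on a weighted $L^2$ space (Theorem~\ref{thm:rho}). We then prove that the fixed point determines the price and the exercise region, and that the iterates give an increasing sequence with an explicit, uniform and exponentially small error bound (Theorem~\ref{thm:main}). The jump intensity plays no role, a Brownian component is not required, and there are no inner stopping problems. To our knowledge the result is new even for the Black--Scholes model. The main models it does not cover are those of finite variation with an upward drift.

Many algorithms are available for American options with jumps. Those built from convolutions and pointwise operations, such as \cite{FO,JJS}, compute Bermudan prices and use one convolution for each exercise date. Carr's randomization \cite{Carr} has been combined with the Wiener--Hopf factorization in \cite{BL,KvS}, again one period at a time. The known error bounds for such time discretizations are algebraic in the number of steps. The fast lattice algorithms of \cite{Ahmad} reduce the work, but still follow the exercise boundary date by date. Galerkin and finite difference methods, see e.g.\ \cite{MNS,YS}, solve a complementarity problem at each time step. With a Brownian component one can treat the jumps as a perturbation of a variational inequality for a diffusion, but then each step is again a free boundary problem. Spectral methods for the integral equation of the boundary \cite{ALO,AIK} are very fast in practice; we know of no proof that they converge globally and exponentially fast for a class of L\'evy models.

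The idea behind our iteration is an approximate Wiener--Hopf factorization. For the perpetual put \cite{BL,Mordecki}, and for one step of the Brennan--Schwartz algorithm \cite{BS}, the pricing operator is the product of a factor that looks at lower prices and a factor that looks at higher prices. This solves the problem because the exercise region is a half-line. With a finite horizon the region is curved, but it is still preserved when the price and the time to maturity both decrease. We therefore use a factor $P$ that looks into this quadrant and a factor $Q$ that looks into the opposite one. The pricing operator $A$ is not equal to $PQ$. However, we can choose $P$ and $Q$ so that they preserve the signs in the complementarity conditions, and so that $A/(PQ)$ stays in a compact subset of the open right half-plane. This is enough.

Several ingredients are classical. One-sided operators that reduce the order of a problem on a half-space are treated in \cite{Eskin}. Gaining coercivity for a parabolic operator by slightly rotating its symbol in the time frequency goes back to Kaplan \cite{Kaplan}. Passing from a complementarity problem to an equation with an absolute value is the modulus method \cite{vB}, a form of the Peaceman--Rachford splitting \cite{LionsMercier}. What is new is the use of quadrant factors, together with the monotonicity and convexity of the price, to turn the free boundary problem into a bounded and coercive one.

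Section~\ref{sec:seq} defines the sequence and states the main theorems, which are proved in Section~\ref{sec:conv}. Section~\ref{sec:num} treats the finite difference scheme. Section~\ref{sec:perf} examines particular models and compares our iteration with that of \cite{BX}.

\section{A Sequence of Convolutions Approximating the American Put Price for L\'evy Models}\label{sec:seq}

Let $r>0$ be the interest rate and let $X$ be a L\'evy process with
\[
 \E e^{i\xi X_t}=e^{-t\Psi(\xi)},\qquad \E e^{X_t}\leq e^{rt}.
\]
The inequality allows for dividends. We write $\sigma\geq0$ for the volatility of the Brownian part of $X$, and define $\ell$ by $\E e^{X_1/2}=e^{-\ell}$, so that $r+\ell>0$. In terms of the log-price $x$ and the time to maturity $t$, the American put with strike $K$ is worth
\begin{equation}\label{eq:u}
 u(x,t)=\sup_{\tau\leq t}\E\bigl[e^{-r\tau}g(x+X_\tau)\bigr],\qquad g(x)=(K-e^x)^+,
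\end{equation}
where $\tau$ ranges over stopping times. Fix $\gamma>0$. We say that the model is \emph{sectorial} if there are constants $c\geq0$ and $C_0\geq 0$ such that
\begin{equation}\label{eq:sector}
 |\Im\Psi(\xi)-c\xi|\leq C_0\bigl(\gamma+r+\Re\Psi(\xi)\bigr),\qquad \xi\in\R .
\end{equation}
This is the usual sector condition for the process $X_t+ct$. The choice of $\gamma$ affects only $C_0$, and in most examples $c=0$.

Put $T_hf(x)=e^{-rh}\E f(x+X_h)$. Our initial guess is a European put plus a stream of digital options:
\begin{equation}\label{eq:u0}
 u_0(\cdot,t)=T_tg+\cG\mu_0(\cdot,t),\qquad
 \mu_0=rK\,1_{\{x<\log K,\ t>0\}},\qquad
 \cG f(\cdot,t)=\int_0^\infty T_hf(\cdot,t-h)\,dh .
\end{equation}
For $t<0$ we set $u=u_0=g$. On $\R^2$ we define
\[
 w=u-K+e^x,\qquad w_0=u_0-K+e^x .
\]
The exercise region is $\{w=0\}$.

Let $H$ be the real Hilbert space with norm $\|f\|^2=\iint_{\R^2}e^{-2\gamma t}f(x,t)^2\,dx\,dt$. By Plancherel's theorem, elements of $H$ are superpositions of the functions
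\[
 e^{st+i\xi(x-ct)},\qquad s=\gamma+i\eta,\quad (\eta,\xi)\in\R^2 .
\]
An operator has \emph{symbol} $a(\eta,\xi)$ if it multiplies these functions by $a$. Its norm on $H$ is then at most $\sup|a|$. For example, $\cG$ has the symbol $1/A$, where
\[
 A=s+r+\Psi(\xi)-ic\xi .
\]

A \emph{Bernstein function} has the form $\phi(\beta)=\phi(0)+d\beta+\int_0^\infty(1-e^{-\beta z})\Pi(dz)$ for $\Re\beta\geq0$, with $\phi(0),d\geq0$ and a measure $\Pi$ such that $\int(z\wedge1)\Pi(dz)<\infty$. We use two facts from \cite[Chapters 3 and 5]{SSV}. Compositions of Bernstein functions are Bernstein functions. For $a>0$, $e^{-a\phi}$ is the Laplace transform of a sub-probability measure on $[0,\infty)$.

Choose a Bernstein function $\phi$ with $\phi(0)>0$ and a number $\delta\in(0,1/7]$. Using principal powers, set
\begin{equation}\label{eq:PQ}
 P=s^{(1+\delta)/2}+\phi(i\xi)^{1+\delta},\qquad
 Q=\overline{s^{(1-\delta)/2}+\phi(i\xi)^{1-\delta}},\qquad
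 \rho=\sup_{\eta,\xi}\left|\frac{PQ-A}{PQ+A}\right| .
\end{equation}

\begin{theorem}\label{thm:rho}
\textup{(a)} Assume \eqref{eq:sector} and put $\Lambda=1+C_0$. With $\delta=1/(200\Lambda)$ and the function $\phi$ in \eqref{eq:WH}, we have $\rho\leq1-(100\Lambda)^{-2}$.

\textup{(b)} Assume $\sigma>0$, with an arbitrary L\'evy measure. With $c=0$, $\delta=1/7$ and $\phi(\beta)=\sqrt r+\sigma\beta/\sqrt2$, we have $\rho\leq0.96$ for all sufficiently large $\gamma$.
\end{theorem}

We need to apply the operators with symbols $P$ and $1/Q$ to functions outside $H$, so we describe them directly. Let $\theta=(1+\delta)/2$. The Bernstein functions $s^\theta$ and $\phi^\theta$ grow sublinearly, so they have no linear term:
\[
 s^\theta=\int_0^\infty(1-e^{-sh})\Pi_1(dh),\qquad
 \phi(\beta)^\theta=\phi(0)^\theta+\int_0^\infty(1-e^{-\beta z})\Pi_2(dz).
\]
Write $\nabla_hf(x,t)=f(x,t)-f(x-ch,t-h)$ and $D_zf(x,t)=f(x,t)-f(x-z,t)$, and let
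\begin{equation}\label{eq:Pop}
 \cP_\epsilon f=\int_\epsilon^\infty\nabla_hf\,\Pi_1(dh)+\Bigl(\phi(0)^\theta+\int_\epsilon^\infty D_z\,\Pi_2(dz)\Bigr)^2f,
 \qquad \cP f=\lim_{\epsilon\downarrow0}\cP_\epsilon f,
\end{equation}
whenever the limit exists in the sense of distributions. Each $\cP_\epsilon$ is a convolution with a finite signed measure. Its symbol is bounded by a constant times $1+|s|+\xi^2$, uniformly in $\epsilon$, and converges pointwise to $P$. Hence for $f\in H$ the limit exists and is given by the symbol $P$.

Next, the identity $1/\overline Q=\int_0^\infty e^{-a\overline Q}\,da$ and the second fact above give a nonnegative measure $U$ on $[0,\infty)^2$ with $1/\overline Q=\iint e^{-sh-i\xi z}\,U(dh,dz)$. We put
\begin{equation}\label{eq:Rop}
 \cR f(x,t)=\iint e^{-2\gamma h}f(x+z+ch,t+h)\,U(dh,dz).
\end{equation}
Since $2\gamma-s=\bar s$, this operator has the symbol $1/Q$. It is bounded on $L^\infty$ and on $H$, because
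\begin{equation}\label{eq:Qbound}
 1/|Q|\leq\iint e^{-\gamma h}\,U(dh,dz)\leq\gamma^{-(1-\delta)/2}.
\end{equation}

We can now define the sequence. Let $\cK$ and $\cN$ have the symbols $(PQ-A)/(PQ+A)$ and $Q/(PQ+A)$, respectively. Let $p_0=\cP w_0$ and $q_0=\cR\mu_0$, and set
\begin{equation}\label{eq:iter}
 F(y)=|p_0-q_0+\cK y|-p_0-q_0,\qquad y_0=0,\quad y_{n+1}=F(y_n),\qquad u_n=u_0+\cN y_n .
\end{equation}

\begin{theorem}\label{thm:main}
Assume that $\rho<1$, as is the case in both parts of Theorem~\ref{thm:rho}.
\begin{enumerate}
\item[(i)] The distribution $p_0$ is a locally integrable function, and $F$ is a contraction of $H$ with factor $\rho$. Its fixed point $y$ satisfies
\[
 u=u_0+\cN y,\qquad \{w>0\}=\{p_0-q_0+\cK y>0\}\quad\text{up to a null set}.
\]
\item[(ii)] For all $n\geq0$ and $t\geq0$,
\begin{equation}\label{eq:L2}
 \|u_n(\cdot,t)-u(\cdot,t)\|_{L^2(\R)}\leq KBe^{\gamma t}\rho^n,\qquad
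 B=\frac{5\sqrt{r(2\gamma+r+\ell)}}{\gamma\sqrt\delta\,(1-\rho)} .
\end{equation}
\item[(iii)] Fix $T>0$, let $\varepsilon_n=(Be^{\gamma T}\rho^n)^{2/3}$, and define $v_{-1}=g$ and
\[
 v_n(x,t)=\max\Bigl\{v_{n-1}(x,t),\ \frac1{\varepsilon_n}\int_x^{x+\varepsilon_n}u_n(z,t)\,dz-K\varepsilon_n\Bigr\}.
\]
Then $\{v_n\}$ is increasing and
\begin{equation}\label{eq:unif}
 v_n\leq u\leq v_n+3K\varepsilon_n\qquad\text{on }\R\times[0,T].
\end{equation}
Stopping at the first time that $v_n=g$ is optimal to within $3K\varepsilon_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound \eqref{eq:unif} is known before the iteration starts, and $\rho$ may be replaced by any upper bound in $(0,1)$. One run gives the price for all stock prices and all maturities up to $T$. The sets $\{v_n=K-e^x\}$ decrease to the exercise region. The raw iterates $u_n$ need not be monotone; the monotonicity of $v_n$ comes from subtracting the error bound and taking maxima.
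\end{remark}

\section{Convergence of the Approximating Sequence}\label{sec:conv}

We first write the price in terms of two nonnegative functions $w$ and $\mu$ whose product is zero. Next we show that $\cP w$ and $\cR\mu$ have the same two properties. Then we estimate the symbol $A/(PQ)$ that links them. The theorems follow from these three propositions.

The representation in the first proposition is a weak form of the early exercise premium formula, see \cite{LM}. We include a proof because we need a bound that does not involve the jump intensity.

\begin{proposition}\label{prop:structure}
The function $w$ is continuous, satisfies $0\leq w\leq e^x$, is nondecreasing in $t$, and is nondecreasing and convex in $x$. There is a Borel function $\mu$ with $0\leq\mu\leq\mu_0$ and $\mu=0$ on $\{w>0\}$ such that
\begin{equation}\label{eq:eep}
 u-u_0=\cG(\mu-\mu_0)\quad\text{a.e.},\qquad \|\mu-\mu_0\|^2\leq\frac{2rK^2(2\gamma+r+\ell)}{\gamma}.
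\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:u}, $u$ is nondecreasing in $t$, lies between $g$ and $K$, and is convex and nonincreasing in $S=e^x$. Since $g$ is $K$-Lipschitz, $u$ is $K$-Lipschitz in $x$, and
\[
 0\leq u(x,t+h)-u(x,t)\leq K\,\E\bigl[1\wedge\sup\nolimits_{h'\leq h}|X_{h'}|\bigr].
\]
Thus $w$ is continuous, convex in $S$, and $0\leq w\leq S$. Such a function is nondecreasing in $S$. It is therefore also nondecreasing and convex in $x$.

Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 T_hg\geq(Ke^{-rh}-e^x)^+\geq g-rKh .
\end{equation}
Consider the Bermudan prices $V_0=g$, $V_j=\max(g,T_hV_{j-1})$, and define $m_j$ by $V_j=T_hV_{j-1}+hm_j$. Since $V_{j-1}\geq g$, \eqref{eq:jensen} shows that $0\leq m_j\leq rK$. Rounding a stopping time up to a multiple of $h$ costs at most $rKh$, by \eqref{eq:jensen} and the strong Markov property. Hence $0\leq u(\cdot,jh)-V_j\leq rKh$. If $m_j(x)>0$, then $V_j(x)=g(x)>0$, so that $x<\log K$ and $w(x,jh)\leq rKh$.

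Let $\mu^h(x,t)=m_j(x)$ for $(j-1)h<t\leq jh$, and $\mu^h=0$ for $t\leq0$. Let $\mu$ be a weak-$*$ limit point of $\mu^h$ in $L^\infty$ as $h\to0$. On any compact subset of $\{w>0\}$, $\mu^h$ vanishes for small $h$. We can therefore choose a version of $\mu$ with $0\leq\mu\leq\mu_0$ that vanishes everywhere on $\{w>0\}$. Now integrate the identity
\[
 V_j=T_{jh}g+h\sum_{i=1}^jT_{(j-i)h}m_i
\]
against a function in $L^1(\R)$, and let $jh\to t$. The adjoint semigroup is strongly continuous on $L^1(\R)$, so we obtain $u(\cdot,t)=T_tg+\cG\mu(\cdot,t)$ a.e. This is the first part of \eqref{eq:eep}.

Put $f=\mu_0-\mu$, so that $0\leq f\leq rK$. From \eqref{eq:u0} we have $u_0\leq K$, and hence $\cG f\leq K-g=\min(K,e^x)$. Let $\varpi=e^{-2\gamma t}(Ke^{-x})^{1/2}$. This weight is at least $e^{-2\gamma t}$ wherever $f\neq0$. By Tonelli's theorem,
\[
 \frac1{2\gamma+r+\ell}\iint\varpi f=\iint\varpi\,\cG f\leq\iint_{t>0}\varpi\min(K,e^x)=\frac{2K}\gamma .
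\]
Since $\|f\|^2\leq rK\iint\varpi f$, the second part of \eqref{eq:eep} follows.
\end{proof}

\begin{proposition}\label{prop:compl}
The limit $p=\cP w$ exists and is a locally integrable function. With $q=\cR\mu$ we have
\[
 p\geq0,\qquad q\geq0,\qquad \{p>0\}=\{w>0\},\qquad q=0\ \text{ on }\{w>0\}.
\]
In particular $|p-q|=p+q$.
\end{proposition}

\begin{proof}
Expanding the square in \eqref{eq:Pop} gives
\[
 \cP_\epsilon w=\int_\epsilon^\infty\nabla_hw\,\Pi_1(dh)+\phi(0)^{2\theta}w+2\phi(0)^\theta\int_\epsilon^\infty D_zw\,\Pi_2(dz)
 +\int_\epsilon^\infty\!\!\int_\epsilon^\infty D_zD_{z'}w\,\Pi_2(dz)\Pi_2(dz').
\]
We have $\nabla_hw\geq0$ and $D_zw\geq0$ because $w$ is nondecreasing in both variables and $c\geq0$. We have $D_zD_{z'}w\geq0$ because $w$ is convex in $x$. Hence $\cP_\epsilon w$ increases, as $\epsilon\downarrow0$, to a function $p\geq\phi(0)^{2\theta}w$.

Let $\zeta\geq0$ be smooth with compact support. In $\iint\zeta\,D_zD_{z'}w$ we move the differences onto $\zeta$. The resulting function has $L^1$ norm $O((z\wedge1)(z'\wedge1))$. It is supported in a fixed half-plane $\{x\leq x_0\}$, on which $w$ is bounded. In the same way, $\iint\zeta\,D_zw=O(z\wedge1)$ and $\iint\zeta\,\nabla_hw=O(h\wedge1)$. Therefore $\iint\zeta p<\infty$, and $\cP_\epsilon w\to p$ locally in $L^1$.

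If $w(x,t)=0$, then $w$ vanishes on the quadrant $\{x'\leq x,\ t'\leq t\}$. This quadrant contains every point used by $\cP_\epsilon w(x,t)$, so $p(x,t)=0$. If $w(x,t)>0$, then $w>0$, and hence $\mu=0$, on the quadrant $\{x'\geq x,\ t'\geq t\}$. By \eqref{eq:Rop}, $q(x,t)=0$. Finally, $q\geq0$ because $U$ and $\mu$ are nonnegative.
\end{proof}

The next proposition concerns complex numbers only. It explains the parameter $\delta$. For $\delta=0$ the product $PQ$ is positive, and the argument of $A/(PQ)$ tends to $\pm\pi/2$ as $\eta\to\pm\infty$. A positive $\delta$ turns it back into the right half-plane.

\begin{proposition}\label{prop:symbol}
Let $s,\phi,A$ be complex numbers with $\Re s>0$ and $\Re\phi>0$. Define $P$ and $Q$ by \eqref{eq:PQ} with $\phi$ in place of $\phi(i\xi)$, and let $k=(PQ-A)/(PQ+A)$.
\begin{enumerate}
\item[(a)] If $\Lambda\geq1$, $\Re A\geq|\phi|^2$, $|A-s|\leq\Lambda|\phi|^2$ and $\delta=1/(200\Lambda)$, then $|k|\leq1-(100\Lambda)^{-2}$.
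\item[(b)] If $\bigl|A-s-|\phi|^2\bigr|\leq\frac1{100}\bigl|s+|\phi|^2\bigr|$ and $\delta=1/7$, then $|k|\leq0.96$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the product $PQ$ for $\delta\leq1/7$.} After conjugating all three numbers if necessary, we may assume that $\omega=\arg s\in[0,\pi/2)$. Write $\phi/\sqrt s=e^{L+i\vartheta}$ with
\[
 -\tfrac{3\pi}4\leq-\tfrac\pi2-\tfrac\omega2\leq\vartheta\leq\tfrac\pi2-\tfrac\omega2 ,
\]
and put $\kappa=\tanh|L|$. Multiplying out, we find
\begin{equation}\label{eq:product}
 PQ=\bigl(|s|+|\phi|^2\bigr)\,e^{i\delta(\omega+\vartheta)}\frac{Z}{\cosh L},\qquad
 Z=\cosh(L+i\delta\vartheta)+\cosh(\delta L+i\vartheta).
\end{equation}
Here
\[
 \Re Z=\cosh L\cos\delta\vartheta+\cosh\delta L\cos\vartheta,\qquad
 \Im Z=\sinh L\sin\delta\vartheta+\sinh\delta L\sin\vartheta .
\]
Since $\cos(3\pi/28)-1/\sqrt2>0.23$, we have $\Re Z\geq0.23\cosh L$. Also $|Z|\leq2\cosh L$. Thus
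\begin{equation}\label{eq:modulus}
 0.23\leq\frac{|PQ|}{|s|+|\phi|^2}\leq2 .
\end{equation}

The sign of $\Im Z$ is that of $L\vartheta$. We claim that $\psi=|\arg Z|$ satisfies
\begin{equation}\label{eq:psi}
 \tan\psi\leq14\delta\kappa,\qquad \psi\geq\kappa\delta|\vartheta|,\qquad\text{and}\quad \psi\leq2\delta|\vartheta|\ \text{ if }|\vartheta|\leq\tfrac\pi2 .
\end{equation}
Since $\psi$ depends only on $|L|$ and $|\vartheta|$, we check this for $L\geq0$ and $0\leq\vartheta\leq3\pi/4$. From $\sinh\delta L\leq\delta\sinh L$ we get $\Im Z\leq(\sin\delta\vartheta+\delta\sin\vartheta)\sinh L$. The bracket is at most $\delta(\vartheta+\sin\vartheta)\leq3.07\delta$, which gives the first bound. It is also at most $2\sin\delta\vartheta$. For $\vartheta\leq\pi/2$ this gives $\tan\psi\leq2\tan\delta\vartheta\leq\tan2\delta\vartheta$, which is the third bound.

For the second bound, note that both summands $Z'$ of $Z$ satisfy $\Im Z'\geq\kappa\tan(\delta\vartheta)\Re Z'$. The first does so with equality. For the second this is clear if $\vartheta\geq\pi/2$, and otherwise it follows from $\tanh(\delta L)\tan\vartheta\geq\delta\kappa\tan\vartheta\geq\kappa\tan\delta\vartheta$. Hence $\psi\geq\arctan(\kappa\tan\delta\vartheta)\geq\kappa\delta\vartheta$.

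By \eqref{eq:product}, $\Theta=\delta(\omega+\vartheta)+\operatorname{sgn}(L\vartheta)\psi$ is an argument of $PQ$. From \eqref{eq:psi} and the range of $\vartheta$ we obtain $|\Theta|\leq17\delta$ and
\begin{equation}\label{eq:Theta}
 \Theta\geq
 \begin{cases}
 \delta(3\omega-\pi)/2, & \vartheta\geq0,\\
 \delta\omega-\frac{3\pi}4\delta(1-\kappa), & \vartheta\leq0,\ L\leq0,\\
 -\delta\pi/2-\arctan(14\delta\kappa), & \vartheta\leq0,\ L\geq0 .
 \end{cases}
\end{equation}
In the remaining steps we write $m=A/(PQ)$, so that $k=(1-m)/(1+m)$.

\emph{Step 2: proof of (a).} The assumptions give $|A|\leq\Lambda(|s|+|\phi|^2)$ and $|s|+|\phi|^2\leq3\Lambda|A|$. By \eqref{eq:modulus}, $1/(6\Lambda)\leq|m|\leq6\Lambda$. Let $\alpha=\arg A\in(-\pi/2,\pi/2)$. We show that
\begin{equation}\label{eq:angle}
 |\alpha-\Theta|\leq\pi/2-\delta/2 .
\end{equation}

If $|s|\leq8\Lambda|\phi|^2$, then $\cos\alpha\geq1/(9\Lambda)>22\delta$. Hence $|\alpha|\leq\pi/2-22\delta$, and \eqref{eq:angle} follows from $|\Theta|\leq17\delta$.

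If $|s|>8\Lambda|\phi|^2$, then $|\alpha-\omega|\leq\arcsin(1/8)<0.13$, $L<0$ and $1-\kappa\leq2e^{2L}\leq1/4$. The first two lines of \eqref{eq:Theta} now both give $\Theta\geq\delta(3\omega-\pi)/2$. Therefore
\[
 -0.13-17\delta\leq\alpha-\Theta\leq\Bigl(1-\frac{3\delta}2\Bigr)\alpha+\delta\Bigl(\frac\pi2+0.2\Bigr)\leq\frac\pi2-\delta\Bigl(\frac\pi4-0.2\Bigr),
\]
and \eqref{eq:angle} holds again. It follows that
\[
 1-|k|^2=\frac{4\Re m}{|1+m|^2}\geq\sin(\delta/2)\min\bigl(|m|,|m|^{-1}\bigr)\geq\frac{\delta}{6\pi\Lambda}\geq\frac2{(100\Lambda)^2},
\]
which proves (a).

\emph{Step 3: proof of (b).} Now let $\alpha=\arg(s+|\phi|^2)=\arg(e^{i\omega}+e^{2L})$. Then
\[
 0\leq\alpha\leq\omega,\qquad \alpha\leq\arg(i+e^{2L})=\pi/4-\arctan(\tanh L).
\]
We show that $|\alpha-\Theta|\leq13\pi/28$, taking the cases of \eqref{eq:Theta} in turn for the upper bound. In the first case,
\[
 \alpha-\Theta\leq\omega-\delta(3\omega-\pi)/2\leq13\pi/28 .
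\]
In the second case $\alpha\leq\pi/4+\arctan\kappa\leq\pi/2-(1-\kappa)/2$, so
\[
 \alpha-\Theta\leq\tfrac67\alpha+\tfrac{3\pi}{28}(1-\kappa)\leq3\pi/7 .
\]
In the third case,
\[
 \alpha-\Theta\leq\frac\pi4+\frac\pi{14}+\arctan2\kappa-\arctan\kappa\leq\frac\pi4+\frac\pi{14}+\frac{\kappa}{1+2\kappa^2}<1.37<\frac{13\pi}{28}.
\]
For the lower bound we use $\alpha\geq0$. If $|\vartheta|\leq\pi/2$, then $\Theta\leq2\pi\delta$ by \eqref{eq:psi}. Otherwise $\omega+\vartheta\leq0$ and $\Theta\leq\psi\leq\arctan2$. Both numbers are less than $13\pi/28$.

The ratio $A/(s+|\phi|^2)$ is within $0.01$ of $1$, so $\cos(\arg m)\geq\sin(\pi/28-\arcsin0.01)\geq0.1$. Moreover $\bigl|s+|\phi|^2\bigr|$ lies between $(|s|+|\phi|^2)/\sqrt2$ and $|s|+|\phi|^2$. By \eqref{eq:modulus}, $0.35\leq|m|\leq4.4$, and hence $|m|+|m|^{-1}\leq4.7$. Finally,
\[
 |k|^2=\frac{|m|+|m|^{-1}-2\cos(\arg m)}{|m|+|m|^{-1}+2\cos(\arg m)}\leq\frac{4.5}{4.9}<0.96^2 .\qedhere
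\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
(a) Let $M$ be the supremum of the symmetric L\'evy process with exponent $\Re\Psi$, up to an independent exponential time of rate $a=\gamma+r$. The Wiener--Hopf factorization states that $a/(a+\Re\Psi(\xi))=|\E e^{i\xi M}|^2$. It also states that $\beta\mapsto1/\E e^{-\beta M}$ is a Bernstein function, namely a multiple of the Laplace exponent of the killed ladder height process. (See \cite[Chapter VI]{Bertoin}, and \cite[Chapter XVIII]{Feller} for random walks, which cover the compound Poisson case.) Thus
\begin{equation}\label{eq:WH}
 \phi(\beta)=\frac{\sqrt{\gamma+r}}{\E e^{-\beta M}}
\end{equation}
satisfies $|\phi(i\xi)|^2=\gamma+r+\Re\Psi(\xi)=\Re A$. By \eqref{eq:sector}, $|A-s|\leq(1+C_0)|\phi(i\xi)|^2$, and Proposition~\ref{prop:symbol}(a) applies.

(b) Here $A-s-|\phi(i\xi)|^2=\Psi(\xi)-\sigma^2\xi^2/2$. This function is continuous, and by the L\'evy--Khintchine formula and dominated convergence it is $o(\xi^2)$ at infinity. For large $\gamma$ its modulus is therefore at most $(\gamma+|\phi(i\xi)|^2)/100$ for all $\xi$. Proposition~\ref{prop:symbol}(b) applies.
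\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $m=A/(PQ)$ and $k=(1-m)/(1+m)$. Since $|k|\leq\rho<1$, we have $\Re m>0$ and $|1+1/m|=2/|1-k|\leq2/(1-\rho)$. By \eqref{eq:Qbound},
\begin{equation}\label{eq:ysymbol}
 \Bigl|\frac PA+\frac1Q\Bigr|=\frac{|1+1/m|}{|Q|}\leq\frac{2\gamma^{-(1-\delta)/2}}{1-\rho}.
\end{equation}
In particular $P/A$ is bounded. In the rest of the proof we identify bounded symbols with operators on $H$.

By \eqref{eq:eep}, $w-w_0=\cG(\mu-\mu_0)\in H$. Together with Proposition~\ref{prop:compl}, this shows that $p_0=\cP w_0$ exists and is locally integrable, and that
\[
 p-p_0=\frac PA(\mu-\mu_0),\qquad q-q_0=\frac1Q(\mu-\mu_0).
\]
Define
\[
 y=(p+q)-(p_0+q_0)=\frac{PQ+A}{AQ}(\mu-\mu_0)\in H .
\]
By the definitions of $\cK$ and $\cN$,
\[
 \cK y=\frac{PQ-A}{AQ}(\mu-\mu_0)=(p-q)-(p_0-q_0),\qquad \cN y=\frac1A(\mu-\mu_0)=u-u_0 .
\]
Proposition~\ref{prop:compl} now gives $F(y)=|p-q|-p_0-q_0=y$ and $\{p-q>0\}=\{w>0\}$. For any $y',y''\in H$ we have $|F(y')-F(y'')|\leq|\cK(y'-y'')|$ pointwise. Taking $y''=y$ shows that $F$ maps $H$ into $H$. The same inequality shows that $F$ is a contraction with factor $\rho$.

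(ii) By (i), \eqref{eq:ysymbol} and \eqref{eq:eep},
\begin{equation}\label{eq:yn}
 \|y_n-y\|\leq\rho^n\|y\|\leq\rho^n\,\frac{2\gamma^{-(1-\delta)/2}}{1-\rho}\,K\sqrt{\frac{2r(2\gamma+r+\ell)}\gamma}.
\end{equation}
The symbol of $\cN$ is $1/(P(1+m))$, whose modulus is at most $1/|P|$. The arguments of the two terms of $P$ differ by at most $(1+\delta)3\pi/4\leq6\pi/7$. Hence $|P|\geq\sin(\pi/7)|s|^\theta\geq0.4|s|^\theta$. For $f\in H$, the Cauchy--Schwarz inequality in $\eta$ and Plancherel's theorem in $\xi$ give
\begin{equation}\label{eq:trace}
 e^{-2\gamma t}\|\cN f(\cdot,t)\|^2_{L^2(\R)}\leq\frac{\|f\|^2}{2\pi}\int_\R\frac{d\eta}{0.16\,|s|^{1+\delta}}\leq\frac{2.3}{\delta\gamma^\delta}\|f\|^2 .
\end{equation}
By dominated convergence, $t\mapsto\cN f(\cdot,t)$ is continuous in $L^2(\R)$. Since $u$ and $u_0$ are bounded and continuous in $t$, the identity $u_n-u=\cN(y_n-y)$ holds for every $t$. Now \eqref{eq:L2} follows from \eqref{eq:yn} and \eqref{eq:trace}.

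(iii) By \eqref{eq:L2} and the Cauchy--Schwarz inequality, the averages of $u_n$ and $u$ over $[x,x+\varepsilon_n]$ differ by at most $K\varepsilon_n$. Since $u$ is nonincreasing and $K$-Lipschitz in $x$, its average lies between $u(x,t)-K\varepsilon_n/2$ and $u(x,t)$. This proves \eqref{eq:unif}.

The function $v_n$ is continuous and $g\leq v_n\leq u$. So the first time $\tau_n$ at which $(x+X_h,t-h)$ lies in the closed set $\{v_n=g\}$ is no later than the first time $\tau^*$ at which it lies in $\{u=g\}$. The process $e^{-rh}u(x+X_h,t-h)$ stopped at $\tau^*$ is a martingale \cite[Section 2]{PS}. Hence
\[
 u(x,t)=\E\bigl[e^{-r\tau_n}u(x+X_{\tau_n},t-\tau_n)\bigr]\leq\E\bigl[e^{-r\tau_n}g(x+X_{\tau_n})\bigr]+3K\varepsilon_n .\qedhere
\]
\end{proof}

\section{A Numerical Algorithm and its Convergence Analysis}\label{sec:num}

\subsection{The numerical algorithm}
We work on the grid $\Delta x\,\Z\times\Delta t\,\Z$, with $\Delta x\leq1$ and $\Delta t\leq T$. Let
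\[
 \tilde Lf(x)=\sum_{j\in\Z}a_j\bigl(f(x+j\Delta x)-f(x)\bigr),\qquad a_j\geq0,\quad\sum_ja_j<\infty,
\]
be a monotone discretization of the generator. We assume that, for some constants $\sigma>0$, $b$ and $v$,
\begin{equation}\label{eq:scheme-ass}
 a_1+a_{-1}\geq\frac{\sigma^2}{\Delta x^2},\qquad
 \Bigl|\sum_ja_j\,j\Delta x\Bigr|\leq b,\qquad
 \sum_ja_j(j\Delta x)^2\leq v,\qquad
 \sum_ja_j(e^{j\Delta x}-1)\leq r .
\end{equation}
The first condition says that the scheme has a diffusion part, and the next two bound its mean and variance. The last is the discrete form of $\E e^{X_t}\leq e^{rt}$. None of them bounds the jump intensity. Let $\tilde u=g$ for $t\leq0$. For $t>0$, let $\tilde u$ be the bounded solution of
\begin{equation}\label{eq:scheme}
 \min\bigl\{\tilde{\mathcal A}\tilde u,\ \tilde u-g\bigr\}=0,\qquad
 \tilde{\mathcal A}f=\frac{f(x,t)-f(x,t-\Delta t)}{\Delta t}+rf-\tilde Lf .
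\end{equation}
This is a fully implicit scheme of the kind analyzed in \cite{BX}, without truncation of the domain.

Take $\gamma=1/T$ and $c=0$, and define $H$ with sums weighted by $\Delta x\Delta t$ in place of integrals. Symbols now act on $e^{(\gamma+i\eta)t+i\xi x}$, with $|\eta|\Delta t\leq\pi$ and $|\xi|\Delta x\leq\pi$. Put
\[
 s=\frac{1-e^{-(\gamma+i\eta)\Delta t}}{\Delta t},\qquad
 \beta=\frac{1-e^{-i\xi\Delta x}}{\Delta x},\qquad
 A=s+r+\sum_ja_j(1-e^{ij\xi\Delta x}),
\]
so that $A$ is the symbol of $\tilde{\mathcal A}$. Define $P$ and $Q$ by \eqref{eq:PQ}, with $\phi(i\xi)$ replaced by $\phi$, where
\[
 \phi=\sqrt{r/2}+\frac{\sigma\beta}2,\qquad \Lambda=\frac{4v}{\sigma^2}+\frac b\sigma\sqrt{\frac2r},\qquad\delta=\frac1{200\Lambda}.
\]
Let $\tilde u_0=g$ for $t\leq0$, and for $t>0$ let $\tilde u_0$ be the bounded solution of the linear scheme $\tilde{\mathcal A}\tilde u_0=\mu_0$. The algorithm is \eqref{eq:iter} with these symbols and with $\tilde u_0$ in place of $u_0$. We denote its output by $\tilde u_n$. The operators $\cP$ and $\cR$ are now convolutions with summable sequences, as the proof below shows.

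\subsection{Convergence of the numerical algorithm}

\begin{proposition}\label{prop:discrete}
Assume \eqref{eq:scheme-ass} and let $\rho=1-(100\Lambda)^{-2}$. There is a constant $C$, depending only on $r,\sigma,b,v$ and $T$, such that for all $n\geq0$ and all grid times $t\in[0,T]$,
\[
 \Bigl(\Delta x\sum_x|\tilde u_n(x,t)-\tilde u(x,t)|^2\Bigr)^{1/2}\leq CK\rho^n .
\]
In particular, the error at each of these nodes is at most $CK\rho^n/\sqrt{\Delta x}$.
\end{proposition}

\begin{proof}
We verify the discrete forms of the three propositions of Section~\ref{sec:conv}.

\emph{Structure.} Equation \eqref{eq:scheme} makes sense for all real $x$, and is equivalent to
\[
 \tilde u(x,t)=\max\Bigl\{g(x),\ \frac{\tilde u(x,t-\Delta t)+\Delta t\sum_ja_j\tilde u(x+j\Delta x,t)}{1+\Delta t\,(r+\sum_ja_j)}\Bigr\}.
\]
As a function of $\tilde u(\cdot,t)$, the right-hand side is an order preserving contraction in the supremum norm. It preserves convexity in $e^x$ and the bounds $g\leq\tilde u\leq K$. By induction in $t$, $\tilde u$ has these properties and is nondecreasing in $t$. As in Proposition~\ref{prop:structure}, $\tilde w=\tilde u-K+e^x$ is nonnegative, nondecreasing in both variables, and convex in $x$.

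Let $\tilde\mu=\tilde{\mathcal A}\tilde u$ for $t>0$, and $\tilde\mu=0$ for $t\leq0$. Where $\tilde\mu>0$ we have $\tilde u=g$, and hence $\tilde\mu\leq rg-\tilde Lg$. This expression is nonpositive for $x\geq\log K$. For $x<\log K$ it is at most $rK$, by the last condition in \eqref{eq:scheme-ass}. Thus $0\leq\tilde\mu\leq\mu_0$, and $\tilde\mu=0$ on $\{\tilde w>0\}$.

On the whole grid, $\tilde{\mathcal A}(\tilde u_0-\tilde u)=\mu_0-\tilde\mu$. By a Neumann series, the inverse of $\tilde{\mathcal A}$ is a convolution with a nonnegative summable kernel, both on bounded functions and on $H$. The maximum principle gives $\tilde u_0\leq K$, so $0\leq\tilde u_0-\tilde u\leq\min(K,e^x)$. The transpose of $\tilde{\mathcal A}$ multiplies the weight $\varpi$ by
\[
 \frac{1-e^{-2\gamma\Delta t}}{\Delta t}+r+\sum_ja_j(1-e^{j\Delta x/2})\leq2\gamma+r+\frac b2 .
\]
We sum against $\varpi$ as in Proposition~\ref{prop:structure} and use $\Delta x\sum_xe^{-|x-\log K|/2}\leq5$. This gives
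\[
 \|\mu_0-\tilde\mu\|^2\leq\frac{5rK^2(2\gamma+r+b/2)}{2\gamma}.
\]

\emph{Complementarity.} Let $f$ be a Bernstein function and $\Delta>0$. Because of the signs of the derivatives of $f$,
\[
 f\Bigl(\frac{1-\zeta}\Delta\Bigr)=f(0)+\sum_{j\geq1}\pi_j(1-\zeta^j),\qquad|\zeta|\leq1,
\]
with summable $\pi_j\geq0$. Consequently $\exp(-af((1-\zeta)/\Delta))$ has nonnegative Taylor coefficients for $a>0$. Therefore $\cP$ and $\cR$ have the forms \eqref{eq:Pop} and \eqref{eq:Rop}, with $\Pi_1,\Pi_2$ finite and with $\Pi_1,\Pi_2,U$ carried by the grid. The proof of Proposition~\ref{prop:compl} applies to $\cP\tilde w$ and $\cR\tilde\mu$, and no limit is needed.

\emph{The symbol.} We have $\Re s>0$, $\Re\beta\geq0$ and $|\beta|^2=2(1-\cos\xi\Delta x)/\Delta x^2$. Hence
\[
 r/2+\sigma^2|\beta|^2/4\leq|\phi|^2\leq r+\sigma^2|\beta|^2/2\leq\Re A .
\]
For $|\zeta|=1$ and $j\in\Z$ we have $|1-\zeta^j-j(1-\zeta)|\leq j^2|1-\zeta|^2$. Since $v\geq\sigma^2$, it follows that
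\[
 |A-s|\leq r+b|\beta|+v|\beta|^2\leq\Lambda|\phi|^2 .
\]
By Proposition~\ref{prop:symbol}(a), $\cK$ has norm at most $\rho$.

The proof of Theorem~\ref{thm:main}(i) and (ii) now applies. Its remaining constants come from $\sup1/|Q|$ and $\sup_\xi\int|P|^{-2}d\eta$. As before, $|P|\geq0.4|s|^{(1+\delta)/2}$, and by the same argument $|Q|\geq0.4|s|^{(1-\delta)/2}$. Since $\gamma\Delta t\leq1$ and $|\eta|\Delta t\leq\pi$, we have $|s|\geq|\gamma+i\eta|/3$. So both constants are bounded independently of the mesh.
\end{proof}

\begin{remark}
A computation has to be restricted to a finite rectangle $W$ of nodes. If we iterate $y_{n+1}=1_WF(y_n)$, then $y_{n+1}-y=1_W(F(y_n)-F(y))-1_{W^c}\,y$, and so
\[
 \|y_n-y\|\leq\rho^n\|y\|+\frac{\|1_{W^c}\,y\|}{1-\rho}.
\]
The last term tends to zero as $W$ increases to the whole grid. Once $p_0$, $q_0$ and the kernel of $\cK$ have been tabulated, a step is a two-dimensional Toeplitz product followed by an absolute value. With the fast Fourier transform it takes $O(|W|\log|W|)$ operations, and it treats all time levels simultaneously.
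\end{remark}

\section{The Performance of the Proposed Iteration in Particular Models}\label{sec:perf}

We begin with models that have a Brownian component. Theorem~\ref{thm:rho}(b) gives the same factor for all of them, but $\gamma$, and with it the constant $e^{\gamma T}$, depends on the model and may be large. In the next result the whole error bound is uniform in the jump measure.

\begin{proposition}\label{prop:uniform}
Assume that $\sigma>0$, $|\E X_1|\leq b$ and $\operatorname{Var}X_1\leq v$. Choose $\gamma=1/T$, $c=0$, $\phi(\beta)=\sqrt r+\sigma\beta/\sqrt2$ and $\delta=1/(200\Lambda)$, where $\Lambda=v/\sigma^2+b/(\sigma\sqrt{2r})$. There is a constant $C$, depending only on $r,\sigma,b,v$ and $T$, such that for $0<\varepsilon<1$ and $n\geq C(1+\log(1/\varepsilon))$,
\[
 0\leq u-v_n\leq K\varepsilon\qquad\text{on }\R\times[0,T].
\]
\end{proposition}

\begin{proof}
We have $|\phi(i\xi)|^2=r+\sigma^2\xi^2/2\leq\Re A$ and $|A-s|\leq r+b|\xi|+v\xi^2/2\leq\Lambda|\phi(i\xi)|^2$. By Proposition~\ref{prop:symbol}(a), $\rho\leq1-(100\Lambda)^{-2}$. Jensen's inequality gives $\ell\leq b/2$. The claim follows from \eqref{eq:unif}.
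\end{proof}

\begin{remark}\label{rem:lambda}
No such bound holds for the sequence of \cite{BX}. For a jump diffusion with intensity $\lambda$ and no dividends, its $n$-th term is \eqref{eq:u} with $\tau$ restricted to be no later than the $n$-th jump time \cite[Remark 2.1]{BX}. Then $\E\tau\leq n/\lambda$. At the money the pay-off is at most $K|X_\tau|$, so by Wald's identities the $n$-th term is at most
\[
 K\bigl(bn/\lambda+\sqrt{vn/\lambda}\bigr).
\]
On the other hand, by Jensen's inequality the true price is at least the Black--Scholes price of the European put with volatility $\sigma$. For fixed $r,\sigma,b,v,T$, reaching even half of the price therefore takes a number of iterations at least proportional to $\lambda$.
\end{remark}

We turn to pure jump models; see \cite[Chapter 4]{CT} for their definitions. Suppose that, for some $Y\in(0,2)$ and large $|\xi|$, both $\Re\Psi(\xi)$ and $|\Psi(\xi)-ic\xi|$ are comparable to $|\xi|^Y$. Then Proposition~\ref{prop:symbol}(a) applies with $\phi$ a small multiple of $(1+\beta)^{Y/2}$. So the Wiener--Hopf factor \eqref{eq:WH} does not have to be computed, and all symbols are elementary functions of $s$, $\xi$ and $\Psi$.

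In the NIG model $\Re\Psi(\xi)$ is asymptotic to a positive multiple of $|\xi|$, and $\Im\Psi(\xi)=O(|\xi|)$. The model is sectorial for every drift.

In the CGMY model with index $Y\in(0,2)$ we have $\Re\Psi(\xi)\sim a|\xi|^Y$ for some $a>0$. The odd part of the L\'evy density is $O(|z|^{-Y})$ near zero, so $\Im\Psi(\xi)=O(|\xi|)$. For $Y\geq1$ the model is therefore sectorial for every drift. For $Y>1$ we can take $\phi(\beta)=\sqrt a\,(1+\beta)^{Y/2}$, and the proof of Theorem~\ref{thm:rho}(b) gives $\rho\leq0.96$ for large $\gamma$.

For $Y<1$, including the variance gamma case $Y=0$, the paths have finite variation and a drift $d$. The odd part of the density is integrable, so $\Im\Psi(\xi)+d\xi$ is bounded. If $d\leq0$, then \eqref{eq:sector} holds with $c=-d$.

\begin{remark}
If $d>0$, condition \eqref{eq:sector} fails and we make no claim. Removing the drift would require $c<0$, and $w$ need not be monotone in that direction. We also note that our constants have not been optimized. The results count iterations; we have not measured running times against other algorithms.
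\end{remark}

\end{document}
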